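# Annealed Away: Gradient Noise Can Empty a Recommender That Its ODE Keeps Full

Claude

*Autonomous unpublished manuscript*

## Abstract

In the popularity-bias model of Shashidhar et al., two Gaussian user classes adjust their arrival rates while a ridge classifier learns from them online. The limiting ODE says that the classes never leave together, and that both stay when their means satisfy a separation condition. We show that neither guarantee extends to the stochastic process itself. The step sizes are $\eta_t\propto t^{-\gamma}$ for the model and $\delta_t\propto t^{-\beta}$ for the users, with $1/2<\gamma<\beta<1$.

We construct an open set of anisotropic instances in $\mathbb R^4$ on which, with positive probability, both arrival rates decay to zero in proportion to the learning rate. With strong regularisation and a slowly decaying learning rate matched to the instance, this probability is arbitrarily close to one. This holds even from full participation and under the separation condition.

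No slower decay is possible. On every non-degenerate instance, traffic almost surely either stays bounded away from zero or is $O(\eta_t)$. A minimum arrival rate equal to a large instance-dependent multiple of $\eta_t$ restores both guarantees, while a small multiple can fail.

## 1 Introduction

A recommendation system learns from its visitors, who return more or less often according to how well they are served. Shashidhar et al. [1] model this loop with a majority class, a niche class, and a linear classifier trained by stochastic gradient descent (SGD). Each class has a *walk-up rate* in $[0,1]$, which rises after a correct prediction and falls after a mistake.

Their analysis replaces the classifier by the ridge optimum for the current traffic, which gives an ordinary differential equation (ODE) for the two rates. Two of their conclusions are guarantees. The rates cannot converge to $(0,0)$ [1, Theorem 4.1], and under a separation condition they converge to $(1,1)$ [1, Theorem 4.3].

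The natural improvement would be to prove these guarantees for the process that the ODE approximates. One obstacle is superficial: an unlucky run of mistakes can push a rate to exactly zero, where it stays. Any positive floor on the rates removes this absorption.

We find a second obstacle. SGD with weight decay $\lambda$ remembers about $1/(\lambda\eta_t)$ time steps. We design classes for which user feedback holds the *number of remembered users* near a fixed value. Lowering the learning rate then brings no improvement in the classifier. The memory lengthens, and traffic falls to compensate.

We prove three results, for polynomial step sizes with exponents in $(1/2,1)$.

1. Both rates can converge to zero at the order $\eta_t$ although the ODE predicts full retention. For suitable parameters this has probability close to one (Theorem 4.1).
2. On every instance, simultaneous drop-off can occur only at the order $\eta_t$ or below (Theorem 4.2). This is the form of the first guarantee that holds for the stochastic process.
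3. In the worst case, the floor needed to recover the guarantees is of order $\eta_t$, far above the users' own step size (Corollary 4.3).

## 2 Related Work

Retention under repeated training is studied by Hashimoto et al. [3], Zhang et al. [4] and Dean et al. [5]. Saig and Rosenfeld [6] show that surrogate losses and finite samples can stabilise the coexistence of groups. Their state is the composition of the population, whereas the effect here concerns its total size. That more data can hurt a classifier trained on a surrogate loss is the *dipping* phenomenon of Loog and Duin [7]. Our construction needs such a dip, to below chance.

Stochastic approximation avoids unstable equilibria when the noise there is non-degenerate [8], which fails at $(0,0)$. The closest precedent for our example is the two-armed bandit algorithm of Lamberton, Pagès and Tarrès [9], which can converge to a repelling boundary point. Lamberton and Pagès [10] repair it with a vanishing penalty, as we do with a floor. That failure comes from fluctuations of the trapped variable itself. In ours, the relative fluctuations of the rates vanish, and the noise of the *fast* variable reverses their mean drift. SGD can also be attracted to maxima and saddles at a constant learning rate [11, 12], whereas our steps are square-summable.

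Averaging over the fast variable and martingale lock-in estimates are standard techniques [2, 13]. We prove the versions we need, because we need relative error bounds at a vanishing scale.

## 3 Dynamic Model Formulation

**Users and arrivals.** Fix $p\in(0,1)$, and put $p_1=p$ and $p_{-1}=1-p$. At time $t$, a user of class $y_t=i\in\{1,-1\}$ arrives with probability $p_i\alpha_{i,t}$ and has features $X_t\sim\mathcal N(\mu_i,\Sigma_i)$. Otherwise $y_t=0$ and $X_t=0$. We work with $Z_t=y_tX_t$, whose mean in class $i$ is $m_i=i\mu_i$. We write $|\cdot|$ for the Euclidean norm, $\|\theta\|_Q=(\theta^\top Q\theta)^{1/2}$, and $\|\alpha\|=\max_i\alpha_i$.

**Assumption 1.** The covariances are positive definite and the two means are linearly independent. We call $(m_i,\Sigma_i)_{i=\pm1}$ an *instance*.

**Parameter updates.** With $\lambda>0$ and $\kappa_t=\lambda\eta_t$, the process is

$$\theta_{t+1}=(1-\kappa_t)\theta_t+\eta_t(1-\theta_t^\top Z_t)Z_t,\tag{1}$$

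$$\alpha_{i,t+1}=\Pi_{[\phi_{t+1},1]}\big(\alpha_{i,t}+\delta_tH_{i,t}\big),\qquad H_{i,t}=\mathbb 1\{y_t=i\}\operatorname{sign}(\theta_t^\top Z_t).\tag{2}$$

Here $\Pi$ is projection and $\operatorname{sign}0=0$. The *floor* $\phi_t\in[0,1]$ is deterministic and non-increasing. The model of [1] is the case $\phi\equiv0$. Weight decay acts on idle steps too, as the formula for the ridge optimum in [1] requires.

**Assumption 2.** The process starts at an integer time $T\ge1$, from a deterministic state with $\alpha_{i,T}\in[\phi_T,1]$. The *schedule* is $\eta_t=\bar\eta t^{-\gamma}$ and $\delta_t=\bar\delta t^{-\beta}$, where $\bar\eta,\bar\delta>0$ and $1/2<\gamma<\beta<1$.

Both assumptions hold throughout. These schedules meet every step-size condition of [1].

### 3.1 The Two-Time-Scale Approximation

The *advantage* of $\theta$ on class $i$ is twice its accuracy minus one:

$$g_i(\theta)=2\Phi\big(m_i^\top\theta/\|\theta\|_{\Sigma_i}\big)-1,\qquad g_i(0)=0,$$

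where $\Phi$ is the standard normal distribution function. It is invariant under positive scaling and smooth on the unit sphere. Hence

$$|g_i(\theta)-g_i(\theta')|\le C\,|\theta-\theta'|/|\theta'|\qquad(\theta'\neq0).\tag{3}$$

Assumption 3 of [1] also postulates Lipschitz mean drifts. No instance satisfies this at $\theta=0$, where $g_i$ is discontinuous, so we do not assume it.

Put $w_i=p_i\alpha_i$ and

$$N_\alpha=\lambda I+\sum_iw_i\Sigma_i,\qquad A_\alpha=N_\alpha+\sum_iw_im_im_i^\top,\qquad b_\alpha=\sum_iw_im_i.$$

The ridge optimum is $\theta^*(\alpha)=A_\alpha^{-1}b_\alpha$. The ODE of [1] is $\dot\alpha_i=p_i\alpha_i\,g_i(\theta^*(\alpha))$, projected onto $[0,1]^2$. The separation condition of [1, Theorem 4.3] reads

$$\min_{\alpha\in[0,1]^2}m_1^\top N_\alpha^{-1}m_{-1}>0.\tag{R}$$

**Lemma 3.1.** Let $W(\alpha)=\max_iw_i|m_i|$. There are $c,C,w_*>0$ such that the following hold.

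- (a) $c\|\alpha\|\le|\theta^*(\alpha)|\le C\|\alpha\|$.
- (b) If $0<W(\alpha)\le w_*$ and class $i$ attains the maximum in $W$, then $g_i(\theta^*(\alpha))\ge c$.
- (c) Under (R), $g_i(\theta^*(\alpha))\ge c$ for both classes and all $\alpha\ne0$.

*Proof.* Part (a) holds because the means are independent and $\lambda I\preceq A_\alpha\preceq CI$.

For (b), let $\vartheta$ be the angle between the means. Then $m_i^\top b_\alpha\ge(1-|\cos\vartheta|)|m_i|W$ and $\lambda\theta^*=b_\alpha+O(W^2)$. Now use (a).

For (c), let $M_{ij}=m_i^\top N_\alpha^{-1}m_j$. Solving $N_\alpha\theta^*=\sum_jw_j(1-m_j^\top\theta^*)m_j$ for the two margins gives

$$m_i^\top\theta^*=\frac{w_iM_{ii}+w_{-i}M_{1,-1}+w_1w_{-1}\det M}{1+\sum_jw_jM_{jj}+w_1w_{-1}\det M}\ge c\|\alpha\|.$$

Again use (a). ∎

### 3.2 Characterising the Classifier under Sparse Traffic

When $\alpha_t$ is comparable to $\kappa_t$, the classifier remembers only a bounded number of users, and its direction stays random. To describe it, fix $\alpha$ and $\kappa\in(0,1/2]$. Let $\tilde Z_0,\tilde Z_1,\dots$ be independent copies of $Z_t$ at the fixed rates $\alpha$, and define

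$$V=\sum_{n\ge0}(1-\kappa)^n\tilde Z_n,\qquad \bar g_i(\alpha,\kappa)=\mathbb E\,g_i(V).$$

Lemma A.3 shows that $\bar g_i$ replaces $g_i(\theta^*)$ in the drift at this scale.

**Lemma 3.2.** Suppose $c_1\kappa\le\alpha_i\le c_2\kappa$ for both classes, where $c_1>0$. Then $\mathbb E|V|\le C$ and $\mathbb P(|V|\le a)\le\chi(a)$, where $\chi(a)\to0$ as $a\to0$. Both $C$ and $\chi$ depend only on the instance and on $c_1,c_2$.

*Proof.* The first bound follows from $\mathbb E|\tilde Z_n|\le C\kappa$. With probability at least $1-e^{-c_1L}$, some index $n\le L/\kappa$ carries an arrival. Given the labels, $V$ is then Gaussian with covariance at least $e^{-4L}\Sigma_i$ for some $i$. Take $\chi(a)=\inf_{L>0}(e^{-c_1L}+Ce^{2L}a)$. ∎

## 4 Convergence Analysis

### 4.1 Attainability of Simultaneous User Drop-off

**Theorem 4.1.** Let $p\in(0,1)$ and $\zeta\in(0,1/2)$. For every sufficiently small $\kappa_*>0$ there is a nonempty open set of instances in $\mathbb R^4$, each having constants $c_0,\lambda_-,\lambda_+>0$ with the properties below. Let $\mathcal T$ be the event

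$$e^{-\zeta}\,\frac{\lambda\eta_t}{\kappa_*}\le\alpha_{i,t}\le e^{\zeta}\,\frac{\lambda\eta_t}{\kappa_*}\qquad\text{for both classes and all large }t.$$

**(a) The ODE predicts retention.** If $\lambda\ge\lambda_+$, then (R) holds. If $\lambda\le\lambda_-$, then $\theta^*(\alpha)$ has accuracy at least $1-\zeta$ on each class for all $\alpha\in[\zeta,1]^2$. In either case, the ODE reaches $(1,1)$ in finite time from every point of $[\zeta,1]^2$.

**(b) Drop-off is possible.** We have $\mathbb P(\mathcal T)>0$ for every $\lambda>0$, every schedule, every start with positive rates, and every floor with $\phi_t\le c_0\lambda\eta_t$ for all large $t$.

**(c) Drop-off can be nearly certain.** Fix $\lambda\ge\lambda_+$ and $\gamma,\beta,\bar\delta$, and take $\eta_t=(\kappa_*/\lambda)(T/t)^\gamma$. Then $\mathbb P(\mathcal T)\to1$ as $T\to\infty$. This is uniform over $\alpha_T\in[\zeta,1]^2$, over $|\theta_T|\le T^2$, and over floors with $\phi_t\le c_0\lambda\eta_t$ for all $t$.

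Part (c) includes a start at $(1,1)$ with the exact ridge optimum. The ratio $\sup_t\delta_t/\eta_t$ tends to zero there, so stronger separation of the time scales does not help. Replacing $(X,\lambda,\eta,\theta)$ by $(sX,s^2\lambda,\eta/s^2,\theta/s)$ leaves the rates unchanged. Thus (c) also gives examples with $\lambda=1$ and an arbitrarily small initial learning rate.

**Intuition.** Put $x_i=\kappa_*\alpha_i/\kappa_t$, which is proportional to the number of remembered users of class $i$. On a large compact range of $x$, and up to small tolerances, we arrange two effects.

- Class $1$ is served better than chance when $x_1<x_{-1}$ and worse when $x_1>x_{-1}$. It reacts quickly, so it follows class $-1$.
- On the diagonal, class $-1$ is served better than chance when $x_{-1}<1$ and worse when $x_{-1}>1$.

Together they hold $x$ near $(1,1)$, which forces $\alpha_t$ to copy the learning-rate schedule.

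**Proof sketch.** For weak signals, $V$ is nearly Gaussian and its expected advantage has an integral formula. Partial fractions let us prescribe the sign change for class $-1$. A nearly rank-one covariance produces the sign change for class $1$. These give a Lyapunov function in $\log x$, which the process follows with high probability. The full proof is in Sections B and C.

**Equal error rates.** On $\mathcal T$, the projection in (2) is eventually inactive, so summation by parts gives $\sum_{s<t}H_{i,s}=O(t^{\beta-\gamma})$. By Lévy's conditional Borel–Cantelli lemma, each class makes order $t^{1-\gamma}$ visits by time $t$. Both classes therefore keep visiting, and both empirical accuracies tend to $1/2$. A comparison of the two limiting error rates would show no disparity.

**Other losses.** The proofs of (b) and (c) use the residual $\psi(z)=1-z$ in (1) only through $|\psi(z)-1|\le|z|$. They therefore hold, on the same instances, for the hinge loss and for the logistic loss $2\log(1+e^{-z})$.

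### 4.2 Conditions for Almost Sure Retention

**Theorem 4.2.** For every instance, every $p$ and every $\lambda>0$, there are $c_*,C_0>0$ such that the following hold for every schedule, floor and start.

**(a)** Almost surely, either $\liminf_t\|\alpha_t\|\ge c_*$ or $\limsup_t\|\alpha_t\|/\eta_t<C_0$.

**(b)** If $\phi_t\ge C_0\eta_t$ for all large $t$, the first alternative holds almost surely. If (R) also holds, then $\alpha_t\to(1,1)$ almost surely.

**Intuition.** The ridge optimum has length of order $\|\alpha\|$, and SGD fluctuates around it by at most order $\sqrt{\eta\|\alpha\|}$. Users respond only to the direction of the classifier. That direction is reliable once $\|\alpha\|$ is a large multiple of $\eta$.

**Proof sketch.** Above this scale, Lemma 3.1 gives $\log W$ a positive drift near the origin. Under (R), it gives each $\log\alpha_i$ a positive drift below the cap at $1$. The full proof is in Section D.

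The two theorems together determine the order of the necessary floor.

**Corollary 4.3.** Take an instance from Theorem 4.1, $\lambda\ge\lambda_+$, and the floor $\phi_t=\min(1,c\eta_t)$ with $c>0$. If $c\ge C_0$, then $\alpha_t\to(1,1)$ almost surely. If $c\le c_0\lambda$, then $\alpha_t\to(0,0)$ with positive probability. The same failure occurs for every positive floor that is $O(\delta_t)$.

**Special case.** The mechanism is absent in the isotropic case of [1, Theorem 4.3], where $\Sigma_i=\sigma_i^2I$ and $m_1^\top m_{-1}>0$. Let $\alpha\ne0$. Given the labels, $V\sim\mathcal N(a,s^2I)$ with $a^\top m_i>0$. For an independent class-$i$ vector $Z$, the vectors $V/s\pm Z/\sigma_i$ are independent with covariance $2I$. The sum has the longer mean, so it is the longer vector with probability above $1/2$. This says that $\bar g_i>0$ for both classes.

## 5 Conclusion & Future Work

For the schedules considered here, the two guarantees of [1] hold for the stochastic system when traffic is kept above a large multiple of the learning rate. That order cannot be lowered.

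The examples are worst-case constructions, with ill-conditioned covariances and constants that we have not estimated. The probability in Theorem 4.1(b) may be very small, and part (c) does not cover the highly accurate regime $\lambda\le\lambda_-$. We report no experiments. It remains open how much anisotropy the effect needs, and whether it occurs with learned embeddings.

---

# Supplementary Material

## A Block Estimates

Put $\nu=(\beta-\gamma)/2$ and divide time into blocks:

$$t_0=T,\qquad \ell_k=\lceil t_k^{\gamma+\nu}\rceil,\qquad t_{k+1}=t_k+\ell_k,\qquad h_k=\ell_k\delta_{t_k}.$$

Then $\bar\delta t_k^{-\nu}\le h_k\le2\bar\delta t_k^{-\nu}$ and $\sum_kh_k=\infty$.

Within one block we write $t,\ell,h$, and $\mathbb E_t$ denotes expectation given the history before the arrival at time $t$. Since $\beta<1$, we have $\ell/t=o(h)$. Both step sizes therefore vary by a factor $1+o(h)$ over the block. All asymptotics are for $t\to\infty$, uniformly in $T$, the state and the floor.

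Let $a_i=\max(\alpha_{i,t},\,t^{-\gamma-\nu/2})$, and call class $i$ *active* if $a_i=\alpha_{i,t}$. Let $J_s$ indicate that, for each $i$, at most $3\ell a_i$ users of class $i$ arrive during $[t,s)$. The floor is non-increasing, so a rate moves only when its class arrives. Thus

$$J_s=1\quad\Longrightarrow\quad|\alpha_{i,s}-\alpha_{i,t}|\le3ha_i.\tag{4}$$

Call the block *good* if $J_{t+\ell}=1$. If it is good and class $i$ is active, put

$$\xi_{i,k}=\frac1{h\alpha_{i,t}}\sum_{s=t}^{t+\ell-1}\delta_sH_{i,s}.$$

Otherwise put $\xi_{i,k}=0$. In both cases $|\xi_{i,k}|\le3$.

**Lemma A.1.** For large $t$, a block is bad with conditional probability at most $2\exp(-t^{\nu/2}/2)$. For an active class,

$$\mathbb E_t\,\xi_{i,k}=\frac{p_i}{\ell}\sum_{s=t}^{t+\ell-1}\mathbb E_t\,g_i(\theta_s)+o(1).$$

*Proof.* While $J_s=1$, class $i$ arrives with probability at most $\frac32a_i$, by (4). So $n_i=\sum_sJ_s\mathbb 1\{y_s=i\}$ satisfies $\mathbb E_t2^{n_i}\le e^{3\ell a_i/2}$. A bad block has $n_i>3\ell a_i$ for some $i$. For each $i$, Markov's inequality bounds this probability by $e^{-\ell a_i/2}$, and $\ell a_i\ge t^{\nu/2}$.

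Next, $\mathbb E_sH_{i,s}=p_i\alpha_{i,s}g_i(\theta_s)$. The ratio $\alpha_{i,s}/\alpha_{i,t}$ is $1+O(h)$ when $J_s=1$. On a bad block, this ratio and the expression defining $\xi_{i,k}$ are at most $1/\alpha_{i,t}\le t$ in absolute value. Bad blocks therefore contribute $o(1)$. ∎

**Lemma A.2.** Let $Y_k$ be determined by time $t_{k+1}$, with $|Y_k|\le B$. Let $E_k$ be an event determined by time $t_k$ on which $\mathbb E_{t_k}Y_k\ge2c>0$. Fix $\tau>0$ and $k$. Outside an event of probability at most $\exp(-c\tau/(B^2h_k))$,

$$\sum_{j=k}^nh_jY_j\ge c\sum_{j=k}^nh_j-\tau$$

for every $n$ such that $E_k,\dots,E_n$ all occur.

*Proof.* Put $D_j=\mathbb E_{t_j}Y_j-Y_j$ and $u=c/(B^2h_k)$. For $j\ge k$ we have $h_j\le2h_k$, so Hoeffding's lemma gives

$$\mathbb E_{t_j}e^{uh_jD_j}\le e^{u^2h_j^2B^2/2}\le e^{uch_j}.$$

Apply the maximal inequality to the supermartingale $\exp\big(u\sum_{j=k}^nh_j(D_j-c)\big)$. ∎

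We call such a sequence of consecutive blocks a *run*. The failure probabilities in Lemmas A.1 and A.2 are summable over $k$, and their sums tend to zero as $T\to\infty$.

**Lemma A.3 (sparse traffic).** Fix $0<c_1<c_2$ and $\tau>0$. There is $\eta_*>0$, independent of $\lambda$ and the schedule, with the following property. Suppose that

$$c_1\kappa_t\le\alpha_{\pm1,t}\le c_2\kappa_t,\qquad\kappa_t\le\tfrac12,\qquad\eta_t\le\eta_*,\qquad|\theta_t|\le t^2.$$

Then, for large $t$,

$$|\mathbb E_t\xi_{i,k}-p_i\bar g_i(\alpha_t,\kappa_t)|\le\tau,\qquad\mathbb E_t\big[J_{t+\ell}|\theta_{t+\ell}|\big]\le1.$$

The threshold for $t$ depends on $\bar\eta$ only through a positive lower bound for it.

*Proof.* Both classes are active for large $t$. Write $\eta=\eta_t$, $\kappa=\kappa_t$ and $r_s=\eta_s/\eta\in[1-h,1]$.

Generate each label from a uniform variable on $[0,1]$, assigning the left end of the interval to class $1$ and the right end to class $-1$. Use the same uniform and Gaussian variables to generate $\tilde Z_s$ at the frozen rates $\alpha_t$. While $J_s=1$, the conditional probability of $Z_s\ne0$ is at most $C\kappa$, and that of $Z_s\ne\tilde Z_s$ is at most $Ch\kappa$.

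Let $V_t$ be an independent copy of $V$, and set $V_{s+1}=(1-\kappa)V_s+\tilde Z_s$. Every $V_s$ has the law of $V$. The difference $D_s=\theta_s/\eta-V_s$ satisfies

$$D_{s+1}=(1-r_s\kappa)D_s+(1-r_s)\kappa V_s+(r_sZ_s-\tilde Z_s)-r_s\eta Z_sZ_s^\top(D_s+V_s).$$

Put $d_s=\mathbb E_t[J_s|D_s|]$. Using $J_{s+1}\le J_s$ and Lemma 3.2,

$$d_{s+1}\le(1-r_s\kappa+C\eta\kappa)d_s+C\kappa(h+\eta)\le(1-\kappa/2)d_s+C\kappa(h+\eta),$$

provided $\eta_*$ is small. Here $C$ depends only on the instance and $c_1,c_2$.

Initially $d_t\le t^3/\bar\eta+C$. If $s-t\ge\ell t^{-\nu/2}$, then $\kappa(s-t)\ge\lambda\bar\eta t^{\nu/2}$, and hence $d_s\le2C\eta+o(1)$. These $s$ make up all but an $o(1)$ fraction of the block. By (3), for any $a>0$,

$$\mathbb E_t|g_i(\theta_s)-g_i(V_s)|\le2\chi(a)+Cd_s/a+o(1).$$

Choose $a$ small, then $\eta_*$ small, and apply Lemma A.1. Finally, $\mathbb E_t[J_{t+\ell}|\theta_{t+\ell}|]\le\eta(d_{t+\ell}+C)\le1$. ∎

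**Lemma A.4 (denser traffic).** Fix the schedule. If $\alpha_{i,t}\ge\eta_t$ and $|\theta_t|\le t^2$, then

$$|\mathbb E_t\xi_{i,k}-p_ig_i(\theta^*(\alpha_t))|\le C\sqrt{\eta_t/\|\alpha_t\|}+o(1),$$

where $C$ does not depend on the schedule. Moreover, almost surely $|\theta_t|\le t^2$ for all large $t$.

*Proof.* Write $\theta_{s+1}=\theta_s+\eta_sG_s$. Then

$$\mathbb E_sG_s=b_{\alpha_s}-A_{\alpha_s}\theta_s,\qquad\mathbb E_s|G_s|^2\le C(\|\alpha_s\|+|\theta_s|^2).$$

Since $A_\alpha\succeq\lambda I$, for large $s$ we get $\mathbb E|\theta_{s+1}|^2\le(1-\kappa_s)\mathbb E|\theta_s|^2+C\kappa_s$. The second moments are therefore bounded, and Borel–Cantelli gives the last claim.

Now put $a=\|\alpha_t\|$ and $e_s=\theta_s-\theta^*(\alpha_t)$. For large $t$, class $i$ is active and $a_{\pm1}\le a$. While $J_s=1$, equation (4) and Lemma 3.1(a) give

$$\mathbb E_sG_s=-A_{\alpha_s}e_s+O(ha),\qquad \mathbb E_s|G_s|^2\le C(a+|e_s|^2).$$

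Hence

$$\begin{aligned}\mathbb E_s|e_{s+1}|^2&\le(1-2\kappa_s+C\eta_s^2)|e_s|^2+C\eta_sha|e_s|+C\eta_s^2a\\&\le(1-\kappa_s)|e_s|^2+C\kappa_s(h^2a^2+\eta_ta).\end{aligned}$$

For $s-t\ge\ell t^{-\nu/2}$, the initial error has decayed faster than any power of $t$. Thus $\mathbb E_t[J_s|e_s|^2]\le C\eta_ta+o(a^2)$. Conclude using (3), the bound $|\theta^*(\alpha_t)|\ge ca$, and Lemma A.1. ∎

## B Construction of the Instances

Put $r_0=(\zeta/5)^2$ and $R=1+2\log^2\zeta$. We identify $x\in(0,\infty)^2$ with $z=(\log x_1,\log x_{-1})$, and write $\Delta=z_1-z_{-1}$. For a number $\omega\in(0,\sqrt{r_0}/2)$ chosen below, define

$$U(z)=z_{-1}^2+(|\Delta|-\omega)_+^2,\qquad K=\{U\le R+1\},\qquad S=\{r_0\le U\le R+1\}.$$

The sets $K$ and $S$ are compact, and $\nabla U$ is Lipschitz.

**Proposition B.1.** There is $\omega$ such that, for every sufficiently small $\kappa_*$, all instances in some nonempty open set in dimension four have the following properties.

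- (i) $m_1^\top m_{-1}>0$.
- (ii) Some $\theta^\circ$ has $\mathbb E(1-Z^\top\theta^\circ)^2<\frac12\zeta^2\min_ip_i$ on each class.
- (iii) There is $c>0$ such that, whenever $0<\kappa\le\kappa_*$, $\alpha\in(0,1]^2$ and $x=\kappa_*\alpha/\kappa$ lies in $S$,

$$\sum_i\partial_iU(z)\,p_i\,\bar g_i(\alpha,\kappa)\le-3c.\tag{5}$$

*Proof.* Steps 1–4 construct $u_{\pm1}\in\mathbb R^3$ and positive definite matrices $Q_{\pm1}$ for which the functions

$$f_i(x)=\mathbb E\frac{u_i^\top\Theta}{\|\Theta\|_{Q_i}},\qquad\Theta\sim\mathcal N\Big(\sum_jx_ju_j,\ \sum_jx_jQ_j\Big),$$

satisfy

$$\sum_i\partial_iU\,\sqrt{p_i}\,f_i<0\quad\text{on }S.\tag{6}$$

The integrands are bounded and continuous away from zero. Expectations of this kind are therefore continuous in the mean and the positive definite covariance of $\Theta$. Steps 5 and 6 convert (6) into (5).

**Step 1: a learning curve that crosses chance downwards.** Let $Q=\operatorname{diag}(1,2,3)$ and $\mathbf 1=(1,1,1)$. For $v\in\mathbb R^3$ and a scalar $x>0$, put

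$$F_v(x)=\mathbb E\big[v^\top\Theta/\|\Theta\|_Q\big],\qquad\Theta\sim\mathcal N(x\mathbf 1,xQ).$$

We may replace $\Theta$ by $Y=\Theta/\sqrt x$, whose coordinates are independent with $Y_k\sim\mathcal N(\sqrt x,k)$. We use the identities

$$\frac1{\|Y\|_Q}=\int_0^\infty\frac{e^{-\tau\|Y\|_Q^2/2}}{\sqrt{2\pi\tau}}\,d\tau,\qquad\mathbb Ee^{-\tau kY_k^2/2}=\frac{\exp\big(-\frac{k\tau x}{2(1+k^2\tau)}\big)}{\sqrt{1+k^2\tau}}.$$

Inserting a factor $Y_k$ in the last expectation multiplies it by $\sqrt x/(1+k^2\tau)$. By Fubini's theorem,

$$F_v(x)=\sqrt{\frac x{2\pi}}\int_0^\infty\Big(\sum_{k=1}^3\frac{v_k}{1+k^2\tau}\Big)\frac{e^{-x\Psi(\tau)}}{\sqrt{\tau P(\tau)}}\,d\tau,$$

where $P(\tau)=\prod_k(1+k^2\tau)$ and $\Psi(\tau)=\frac12\sum_k\frac{k\tau}{1+k^2\tau}$. The function $\Psi$ is bounded and strictly increasing.

Let $d\varpi=\tau^{1/2}P^{-3/2}e^{-\Psi}d\tau$ and $\tau_0=\int\tau\,d\varpi\big/\int d\varpi\in(0,\infty)$. Choose

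$$v=\Big(\frac{1+\tau_0}{24},\ -\frac{1+4\tau_0}{15},\ \frac{1+9\tau_0}{40}\Big).$$

Partial fractions give $\sum_kv_k/(1+k^2\tau)=\tau(\tau-\tau_0)/P(\tau)$. In particular, $v^\top\mathbf 1=0$. Since $\int(\tau-\tau_0)\,d\varpi=0$,

$$F_v(x)=\sqrt{\frac x{2\pi}}\int(\tau-\tau_0)\Big(e^{-(x-1)\Psi(\tau)}-e^{-(x-1)\Psi(\tau_0)}\Big)d\varpi.$$

For $\tau\ne\tau_0$, the integrand has the sign of $1-x$. Hence so does $F_v(x)$. This is the classical variation-diminishing argument for exponential kernels [14].

**Step 2: the means.** Put

$$u_{-1}=\iota^2(v+\iota\mathbf 1),\qquad u_1=\mathbf 1-u_{-1},\qquad e=(0,-1,1).$$

For $\iota>0$, the vectors $u_{\pm1}$ are linearly independent, and

$$e^\top u_{-1}=-e^\top u_1=\iota^2(v_3-v_2)>0.$$

Fix $\iota$ small enough that the following hold.

- $u_1^\top u_{-1}=3\iota^3-O(\iota^4)$ is positive.
- $e^\top Qu_1=1-O(\iota^2)$ is positive, and $u_1$ is not parallel to $e$.
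- $F_{u_{-1}}=\iota^2(F_v+\iota F_{\mathbf 1})$ has the sign of $1-x$ on the compact set $\sqrt{r_0}/2\le|\log x|\le\sqrt{R+1}$.

Now let $x$ be a pair again, and define

$$\Theta^0\sim\mathcal N(x_1u_1+x_{-1}u_{-1},\ x_{-1}Q),\qquad f^0_{-1}(x)=\mathbb E\big[u_{-1}^\top\Theta^0/\|\Theta^0\|_Q\big].$$

On the diagonal, $f_{-1}^0$ equals $F_{u_{-1}}$. Points of $S$ with $|\Delta|\le2\omega$ have $\sqrt{r_0}/2\le|z_{-1}|\le\sqrt{R+1}$. By uniform continuity, we can therefore fix $\omega$ so small that

$$z_{-1}f^0_{-1}<0\quad\text{on }S\cap\{|\Delta|\le2\omega\}.\tag{7}$$

**Step 3: class $1$ follows class $-1$.** Write $u_1=c_ee+e'$ with $c_e=e^\top Qu_1/e^\top Qe>0$. Then $e'\ne0$ and $e^\top Qe'=0$. Complete $e,e'$ to a $Q$-orthogonal basis with a vector $e''$. The variables

$$A=e^\top\Theta^0,\qquad B=e'^\top\Theta^0,\qquad B'=e''^\top\Theta^0$$

are independent non-degenerate Gaussians. The mean $\mathbb EA=(x_{-1}-x_1)e^\top u_{-1}$ has the sign of $-\Delta$.

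For $\rho>0$, let $\hat Q=e'e'^\top+\rho(ee^\top+e''e''^\top)$, and put

$$f_1^0(x)=\mathbb E\frac{u_1^\top\Theta^0}{\|\Theta^0\|_{\hat Q}}=\mathbb E\frac{c_eA+B}{\sqrt{B^2+\rho(A^2+B'^2)}}.$$

The term with numerator $B$ contributes at most $1$ in absolute value. Let $q_x$ be the density of $A$. For $a>0$, the difference $q_x(a)-q_x(-a)$ has the sign of $\mathbb EA$. The other term therefore equals $-\operatorname{sign}(\Delta)\,c_eI_\rho(x)$, where

$$I_\rho(x)=\int_0^\infty a\,|q_x(a)-q_x(-a)|\ \mathbb E\big[(B^2+\rho(a^2+B'^2))^{-1/2}\big]\,da.$$

We have $\mathbb E|B|^{-1}=\infty$. By monotone convergence, $I_\rho(x)\uparrow\infty$ as $\rho\downarrow0$ whenever $\Delta\ne0$. The open sets $\{c_eI_\rho>1\}$ thus increase and cover the compact set $K\cap\{|\Delta|\ge\omega\}$. Fix $\rho$ for which one of them covers it. Then

$$\operatorname{sign}(\Delta)f_1^0<0\quad\text{on }K\cap\{|\Delta|\ge\omega\}.\tag{8}$$

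**Step 4: class $1$ reacts quickly.** Set $Q_{-1}=Q$ and $Q_1=\sigma^2\hat Q$. As $\sigma\to0$, we have $\sigma f_1\to f_1^0$ and $f_{-1}\to f_{-1}^0$, uniformly on $K$. Half the left side of (6) is

$$(|\Delta|-\omega)_+\operatorname{sign}(\Delta)\big(\sqrt{p_1}f_1-\sqrt{p_{-1}}f_{-1}\big)+\sqrt{p_{-1}}\,z_{-1}f_{-1}.$$

By (8), the first term is at most $-c'(|\Delta|-\omega)_+/\sigma$ for some $c'>0$ and all small $\sigma$. Where $|\Delta|\ge2\omega$, it dominates the bounded second term. On the rest of $S$, the second term is negative by (7). Fix $\sigma$ small enough that (6) holds.

**Step 5: passing to user arrivals.** Put

$$m_i=\epsilon u_i/p_i,\qquad\Sigma_i=Q_i/p_i,\qquad\kappa_*=2\epsilon^2.$$

Given the labels $\tilde y_n$, the vector $V$ is $\mathcal N(\sum_iL_im_i,\sum_iL_i'\Sigma_i)$, where

$$L_i=\sum_n(1-\kappa)^n\mathbb 1\{\tilde y_n=i\},\qquad L_i'=\sum_n(1-\kappa)^{2n}\mathbb 1\{\tilde y_n=i\}.$$

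These variables have means $p_ix_i/\kappa_*$ and $p_ix_i/(\kappa_*(2-\kappa))$. Each variance is at most the corresponding mean.

Consider any sequence of parameters with $\epsilon\to0$, $\kappa\le\kappa_*$ and $x$ converging in $K$. Along it, $\kappa_*L_i\to p_ix_i$ and $2\kappa_*L_i'\to p_ix_i$ in probability. Hence $2\epsilon V$ converges in law to $\mathcal N(\sum_jx_ju_j,\sum_jx_jQ_j)$. Also, uniformly in $\theta\ne0$,

$$p_i\,g_i(\theta)/\epsilon\ \longrightarrow\ \sqrt{2p_i/\pi}\ \,u_i^\top\theta/\|\theta\|_{Q_i}.$$

By compactness, $p_i\bar g_i/\epsilon\to\sqrt{2p_i/\pi}\,f_i$ uniformly over $x\in K$ and $\kappa\le\kappa_*$. So (6) implies (5) for every sufficiently small $\epsilon$. Fix such an $\epsilon\le1/2$.

**Step 6: openness and separability.** Embed this instance in $\mathbb R^4$ with last coordinate zero. For an independent class-$i$ vector $Z$, we have $\bar g_i=\mathbb E\operatorname{sign}(V^\top Z)$. Lemma 3.2, applied in $\mathbb R^3$, gives

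$$\mathbb P(|V^\top Z|\le a^2)\le\chi(a)+Ca,$$

uniformly over $x\in K$ and $\kappa\le\kappa_*$.

Generate $V'$ and $Z'$ for a nearby four-dimensional instance from the same labels and standard normal vectors. As its means and covariances approach those of the embedded instance, $\mathbb E|V'^\top Z'-V^\top Z|\to0$ with the same uniformity. Thus $\bar g_i$ converges uniformly. Properties (i) and (iii), and independence of the means, therefore hold for all nearby instances.

One nearby instance has an independent fourth coordinate of $Z$ distributed as $\mathcal N(s,s^4)$ in both classes, with $s>0$ small. The vector $\theta^\circ=(0,0,0,1/s)$ has squared loss $s^2$ on each class. So (ii) holds for this instance and on a neighbourhood of it. ∎

## C Proof of Theorem 4.1

Take an instance from Proposition B.1.

**Part (a).** As $\lambda\to\infty$, $\lambda N_\alpha^{-1}\to I$ uniformly in $\alpha$. So (i) implies (R) for large $\lambda$, and Lemma 3.1(c) applies.

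Let $\lambda_-=\zeta^2\min_ip_i/(2|\theta^\circ|^2)$. The vector $\theta^*$ minimises $\sum_iw_i\mathbb E[(1-\theta^\top Z)^2\mid y=i]+\lambda|\theta|^2$. For $\lambda\le\lambda_-$, comparison with $\theta^\circ$ bounds this minimum by $\zeta^2\min_ip_i$. A misclassification has squared loss at least $1$. So class $i$ has error at most $\zeta$ whenever $\alpha_i\ge\zeta$.

In both cases the advantages are bounded below by a positive constant on $[\zeta,1]^2$. The ODE therefore reaches $(1,1)$ in finite time.

**Lock-in.** Put $z_{i,t}=\log(\kappa_*\alpha_{i,t}/\kappa_t)$. Let $c_1$ and $c_2$ be the minimum and maximum of $e^{z_i}/\kappa_*$ over $z\in K$ and $i=\pm1$, and set $c_0=c_1/4$. Take $c$ from (5). Take $\eta_*$ from Lemma A.3, with $\tau$ so small that $\tau\sum_i|\partial_iU|\le c$ on $K$.

**Claim.** Suppose $\kappa_T\le\kappa_*$, $\eta_T\le\eta_*$, $U(z_T)\le R$, $|\theta_T|\le T^2$, and $\phi_t\le c_0\kappa_t$ for all $t\ge T$. Then $\mathbb P(\mathcal T)\to1$ as $T\to\infty$, uniformly over these data and over $\bar\eta$ bounded away from zero.

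*Proof.* Define

$$E_k=\{z_{t_k}\in S,\ |\theta_{t_k}|\le t_k^2\},\qquad Y_k=-\mathbb 1_{E_k}\sum_i\partial_iU(z_{t_k})\,\xi_{i,k}.$$

By (5) and Lemma A.3, $\mathbb E_{t_k}Y_k\ge2c$ on $E_k$. By Lemmas A.1–A.3 and Markov's inequality, the following all hold with probability $1-o(1)$.

- Every block is good.
- Every block that starts with $z_{t_k}\in K$ and $|\theta_{t_k}|\le t_k^2$ ends with $|\theta_{t_{k+1}}|\le t_{k+1}^2$.
- The conclusion of Lemma A.2, with $\tau=r_0$, holds for every $k$.

We work on this event. Consider a block that starts in $K$. By (4) and $c_0=c_1/4$, the floor is not reached, and $U$ changes by $o(1)$ during the block. Write the amount removed from $\alpha_i$ by the cap at $1$ as $h\pi_i\alpha_{i,t}$, where $0\le\pi_i\le3$. Then

$$z_{i,t+\ell}-z_{i,t}=h(\xi_{i,k}-\pi_i)+o(h).$$

If $\pi_i>0$, then $\alpha_{i,t}\ge e^{-3h}$. Since $\kappa_t\le\kappa_*$ and $\alpha_{-i,t}\le1$, this gives $z_i\ge-3h$ and $z_i-z_{-i}\ge-3h$ at time $t$. The partial derivatives of $U$ are

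$$\partial_1U=2(|\Delta|-\omega)_+\operatorname{sign}\Delta,\qquad\partial_{-1}U=2z_{-1}-\partial_1U.$$

So $\partial_iU\ge-6h$ once $3h\le\omega$, and the cap can raise $U$ by only $O(h^2)$. On $E_k$ we conclude that

$$U(z_{t_{k+1}})\le U(z_{t_k})-h_kY_k+\tfrac c2h_k.$$

Along a run from block $k$ to block $n$, it follows that

$$U(z_{t_{n+1}})\le U(z_{t_k})+r_0-\frac c2\sum_{j=k}^nh_j.$$

A run that starts with $U\le R$ therefore stays in $K$, which also preserves the bound on $\theta$. Since $\sum_jh_j=\infty$, the run ends, and it must end with $U<r_0$. Once $U$ has been below $r_0$ at a block boundary, every later run starts below $2r_0$ and stays below $3r_0$ at block boundaries.

Thus $U(z_t)\le4r_0$ for all large $t$. This gives $|z_{i,t}|\le4\sqrt{r_0}+\omega\le\zeta$ for both classes, which is $\mathcal T$. ∎

**Part (c).** Enlarge $\lambda_+$ so that $\lambda_+\ge\kappa_*/\eta_*$. Then $\eta_T\le\eta_*$ and $\kappa_T=\kappa_*$. Hence $z_T\in[\log\zeta,0]^2$, and so $U(z_T)\le R$. Also $\bar\eta=\kappa_*T^\gamma/\lambda$ is bounded away from zero. The Claim applies.

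**Part (b).** We steer the process into the range of the Claim at a large even time $T'$. The target for both rates is $\alpha^\dagger=\kappa_{T'}/\kappa_*$.

At every step before $T'$, require an arrival, with the classes alternating, such that $|Z_t|^2\le\min(1,\lambda/2)$ and $|\theta_t^\top Z_t|<1$. Then $\theta_{t+1}$ is a multiple of $\theta_t$ plus a nonzero multiple of $Z_t$, so it is almost surely nonzero. When $\theta_t\ne0$, either sign of $\theta_t^\top Z_t$ has positive probability under these requirements. Moreover,

$$|\theta_{t+1}|\le(|1-\kappa_t|+\kappa_t/2)|\theta_t|+\kappa_t/\lambda.$$

Since $\kappa_t\le1$ eventually, $|\theta_{T'}|$ is bounded independently of $T'$.

Before time $T'/2$, allow no downward moves. From then on, require a downward move when the arriving class has rate above $\alpha^\dagger$, and an upward move otherwise. For large $T'$, three facts hold during this second phase.

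- The steps are at most $\delta_{T'/2}=o(\alpha^\dagger)$, so the rates stay positive.
- The floor is at most $2c_0\kappa_{T'}\le\alpha^\dagger/2$, because $0\in K$ gives $c_1\le1/\kappa_*$.
- The steps of each class sum to order $(T')^{1-\beta}$, which exceeds $1$.

Both rates therefore end within $\delta_{T'/2}$ of $\alpha^\dagger$, and so $U(z_{T'})\le R$.

We have imposed finitely many requirements, each of positive conditional probability. For large $T'$, the Claim applied from time $T'$ gives $\mathcal T$ conditional probability at least $1/2$. Hence $\mathbb P(\mathcal T)>0$. ∎

## D Proof of Theorem 4.2

By Lemmas A.1 and A.4 and Borel–Cantelli, almost surely all late blocks are good and start with $|\theta_{t_k}|\le t_k^2$. Likewise, each application of Lemma A.2 below holds for all large $k$.

**Part (a).** Decrease $w_*$ in Lemma 3.1 so that $W\le w_*$ implies $\|\alpha\|\le1/2$. Write $W_k=W(\alpha_{t_k})$. Let $Y_k=\xi_{i,k}$ for a class $i$ that attains this maximum, and let

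$$E_k=\{C_1\eta_{t_k}\le W_k\le w_*,\ |\theta_{t_k}|\le t_k^2\}.$$

By Lemmas 3.1(b) and A.4, there are $C_1,c>0$, independent of the schedule, such that $\mathbb E_{t_k}Y_k\ge2c$ on $E_k$ for large $k$.

In such a block the cap is not reached, and the floor can only raise a rate. So $W_{k+1}\ge W_k(1+h_kY_k)$. Lemma A.2 with $\tau=\log2$ then gives, along every sufficiently late run,

$$W_{n+1}\ge\tfrac12W_k\exp\Big(\frac c2\sum_{j=k}^nh_j\Big).\tag{9}$$

If $W_k<2C_1\eta_{t_k}$ for all large $k$, then (4) gives $\limsup_tW(\alpha_t)/\eta_t\le2C_1$.

Otherwise, take a sufficiently large $k$ with $W_k\ge2C_1\eta_{t_k}$. Either $W_k>w_*$ already, or a run starts at $k$. By (9) and the monotonicity of $\eta_t$, this run cannot end below $C_1\eta_t$. It cannot last forever either, so it ends above $w_*$. By (4), each later run starts above $w_*/2$, and by (9) it stays above $w_*/4$. Hence $\liminf_tW(\alpha_t)\ge w_*/4$.

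Since $W(\alpha)$ and $\|\alpha\|$ are comparable, this proves (a).

**Part (b).** The floor excludes the second alternative in (a). Now assume (R). After enlarging $C_0$, Lemmas 3.1(c) and A.4 give $\mathbb E_{t_k}\xi_{i,k}\ge2c$ for some $c>0$ and both classes, whenever $k$ is large and $|\theta_{t_k}|\le t_k^2$.

Fix a class $i$ and numbers $q\in(0,1)$ and $\tau>0$. Apply Lemma A.2 with

$$Y_k=\xi_{i,k},\qquad E_k=\{\alpha_{i,t_k}\le q,\ |\theta_{t_k}|\le t_k^2\}.$$

For large $k$, the cap on $\alpha_i$ is not reached in these blocks. As in (9), along every sufficiently late run,

$$\alpha_{i,t_{n+1}}\ge e^{-\tau}\alpha_{i,t_k}\exp\Big(\frac c2\sum_{j=k}^nh_j\Big).$$

Every such run therefore ends above $q$, and the next one starts above $q(1-o(1))$. Thus $\liminf_t\alpha_{i,t}\ge qe^{-\tau}$ almost surely. Let $q\uparrow1$ and $\tau\downarrow0$ along sequences. ∎

## References

[1] S. Shashidhar, L. Prabhat, A. Agarwal, D. Manjunath, K. Bhukar and T. Khandelwal. Stay or Stray – A Dynamical Systems Viewpoint of Popularity Bias. arXiv:2608.10474, 2026.

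[2] V. S. Borkar. *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press, 2008.

[3] T. Hashimoto, M. Srivastava, H. Namkoong and P. Liang. Fairness without demographics in repeated loss minimization. ICML, 2018.

[4] X. Zhang, M. M. Khalili, C. Tekin and M. Liu. Group retention when using machine learning in sequential decision making: the interplay between user dynamics and fairness. arXiv:1905.00569.

[5] S. Dean, M. Curmei, L. J. Ratliff, J. Morgenstern and M. Fazel. Emergent specialization from participation dynamics and multi-learner retraining. arXiv:2206.02667.

[6] E. Saig and N. Rosenfeld. Evolutionary prediction games. NeurIPS, 2025. arXiv:2503.03401.

[7] M. Loog and R. P. W. Duin. The dipping phenomenon. *Structural, Syntactic, and Statistical Pattern Recognition*, 2012.

[8] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability* 18, 1990.

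[9] D. Lamberton, G. Pagès and P. Tarrès. When can the two-armed bandit algorithm be trusted? *Annals of Applied Probability* 14, 2004.

[10] D. Lamberton and G. Pagès. A penalized bandit algorithm. arXiv:math/0510384.

[11] L. Ziyin, B. Li, J. Simon and M. Ueda. SGD with a constant large learning rate can converge to local maxima. arXiv:2107.11774.

[12] F. Chen, D. Kunin, A. Yamamura and S. Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. NeurIPS, 2023. arXiv:2306.04251.

[13] V. S. Borkar. Stochastic approximation with two time scales: the general case. arXiv:2412.19872.

[14] S. Karlin. *Total Positivity*, Vol. I. Stanford University Press, 1968.
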